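# Network Resource Allocation via Stochastic Subgradient Descent: Exceptional Step Sizes Triple the Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stochastic dual subgradient descent (SDSD) method for online resource allocation, with $K$ constraints, a constant step size $\epsilon$, and subgradients bounded by $G$. For each fixed $\epsilon$, the long-run primal and dual optimality gaps are known to be at most $\epsilon G^2/2$ almost surely. The question here is whether one realization of the network states obeys this bound for all step sizes at once. It need not: there are smooth problems in which almost every realization has uncountably many exceptional step sizes. The worst effect of such step sizes is then determined. On a single event of probability one, every step size and every tie-breaking rule, even one that knows the future, gives a primal gap of at most $3\epsilon G^2/2$ and a dual gap of $O(\sqrt K\,\epsilon G^2)$. Both the constant $3/2$ and the order $\sqrt K$ are optimal. The upper bounds are non-asymptotic, require no differentiability, and have stochastic terms that do not depend on $\epsilon$. As an application, they cover device-to-device caching without a high-SNR approximation.

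**Index Terms.** Stochastic subgradient, constant step size, exceptional parameters, resource allocation.

## I. Introduction

Many network control policies are obtained by pricing long-term constraints. In each slot the controller observes the network state, takes the best action at the current prices, and moves the prices along a stochastic subgradient. With a constant step size $\epsilon$, the resulting allocation is almost surely within $\epsilon G^2/2$ of optimal [2], [3].

Bedi and Rajawat [1] studied the rate of this convergence in two almost sure limits. In the first, $\epsilon$ is fixed and the horizon $T$ grows. In the second, $\epsilon\to0$ with $\epsilon T$ fixed. The second limit runs the algorithm with a continuum of step sizes on one realization of the states, as also happens when step sizes are compared on a recorded trace.

This suggests a question about the first limit. Its guarantee discards a null set for each $\epsilon$, and there are uncountably many such sets. *Can a typical realization have step sizes for which the guarantee fails, and by how much?*

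The goal of this paper is to answer that question. The worst-case long-run gaps are as follows.

| | One fixed step size (known) | All step sizes at once |
|---|---|---|
| Primal gap | at most $\frac12\epsilon G^2$ | $\frac32\epsilon G^2$, optimal constant |
| Time-averaged dual gap | at most $\frac12\epsilon G^2$ | $\Theta(\sqrt K)\,\epsilon G^2$ |

The first contribution is the pair of upper bounds. A step size chosen after seeing the states destroys the martingale structure of the iterates. The proofs therefore compare every run with one of a few auxiliary iterations that do not anticipate the states.

The second contribution is the pair of matching lower bounds. One additional constraint lets the digits of $\epsilon$ prescribe an infinite sequence of decisions. An ordinary run on a smooth problem can then imitate a controller that breaks ties with knowledge of the future.

Sec. I-A reviews earlier work. Secs. II and III describe the problem and the algorithm. Sec. IV gives the upper bounds and Sec. V the lower bounds. Sec. VI treats device-to-device (D2D) caching, and Sec. VII concludes.

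Throughout, $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ is the entrywise positive part, and $\mathbf e_j$ is a coordinate vector. The vector $\mathbf 1_E$ indicates the set $E$, and $\mathbf 1$ is the all-ones vector. Sums over $t$ run from $0$ to $T-1$.

### A. Related work

Rates for primal recovery by deterministic dual subgradient methods appear in [4], and almost sure guarantees for the stochastic method in [1]–[3]. These guarantees fix the step size in advance. Later high-probability and almost sure analyses, such as [5], [6], use deterministic or predictable step sizes.

Neely's sample-path bounds [7] do hold for all step sizes. They compare the algorithm with a policy that looks ahead over frames of $b$ slots, at a cost of order $\epsilon b$. For i.i.d. states that benchmark has an error of order $b^{-1/2}$, and balancing the two gives $O(\epsilon^{1/3})$. Uniformity over step sizes is also studied in data-driven algorithm design [8], [9], where a step size is learned from independent problem instances. To the best of my knowledge, neither a simultaneous $O(\epsilon)$ bound for nonsmooth problems nor the existence of exceptional step sizes has been published.

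Several ingredients come from earlier work.

- The dual upper bound uses the stability estimate of Bassily et al. [10] and chaining with brackets [11]. It also uses an idea of Carmon, Livni and Yehudayoff [12]: Bregman divergences concentrate multiplicatively because they are nonnegative.
- The primal upper bound uses an implicit update [13] to limit how small the online loss can be. Best-case bounds against a fixed comparator are studied in [14], which shows that they can fail for linearized methods.
- The dual lower bound adapts Feldman's construction [15].
- Livni [16] steers gradient descent by sample-dependent subgradients and removes that dependence with one extra coordinate, which records samples already seen. The extra coordinate here carries samples not yet seen, and is built by interval covering [17].

## II. Problem Formulation

### A. Motivation: A Storage Device

A device faces i.i.d. prices $\varphi_t$, uniform on $\{0,1\}$. It buys $s_t\in\{-1,0,1\}$ units, earns $-\varphi_ts_t$, and must on average buy at least as much as it sells. Buying at price 0 and selling at price 1 earns the optimal value $1/2$.

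With unit step size and $q_0=0$, the dual method maximizes $(q_t-\varphi_t)s$ and sets $q_{t+1}=[q_t-s_t]_+$. If $q_t\ne\varphi_t$, this forces $q_{t+1}=\varphi_t$. If $q_t=\varphi_t$, all actions tie.

Suppose that ties are resolved by $s_t=\varphi_t-\varphi_{t+1}$. Once two consecutive prices agree, $q_t=\varphi_t$ holds forever. The earnings are then $-\varphi_t(1-\varphi_{t+1})$, with average $-1/4$. The gap is $3/4$, whereas the classical bound is $1/2$.

This rule looks one slot ahead. Sec. V shows that the step size alone can have the same effect.

### B. Stochastic Resource Allocation

Let $\varphi_0,\varphi_1,\ldots$ be i.i.d. network states. In state $\varphi$ the controller selects a reward and a vector of constraint slacks, $(r,s)$, from a set $\mathcal A(\varphi)\subset\mathbb R\times\mathbb R^K$. The problem is

$$
\mathsf P=\sup\big\{\mathbb E[r(\varphi)]:\ \mathbb E[s(\varphi)]\ge0,\ \ (r(\varphi),s(\varphi))\in\mathcal A(\varphi)\big\}. \tag{1}
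$$

The general problem of [1] is the case $r=f_0(x)$ and $s=u(x)+v(\varphi,p)$. Form (1) also allows state-dependent rewards, which occur in the D2D problem of [1] and in Sec. V.

## III. Solution via Dual Descent

### A. Basic assumptions

Define

$$
g_\varphi(\lambda)=\max_{(r,s)\in\mathcal A(\varphi)}\ r+\langle\lambda,s\rangle,\qquad \lambda\in\mathbb R^K .
$$

Only the following assumptions are made.

**A1. Bounded actions:** Each $\mathcal A(\varphi)$ is nonempty and compact, and its elements satisfy $|r|\le B$ and $\|s\|\le G$.

**A2. Measurability:** For each $\lambda$, the map $\varphi\mapsto g_\varphi(\lambda)$ is measurable.

Each $g_\varphi$ is convex and $G$-Lipschitz, as is the dual function $g=\mathbb E[g_\varphi]$. Let $f_\varphi(\lambda)$ be a jointly measurable subgradient of $g_\varphi$, such as the one of least norm. Then $f(\lambda)=\mathbb E[f_\varphi(\lambda)]$ is a subgradient of $g$. Write $g_t$ and $f_t$ when $\varphi=\varphi_t$.

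### B. The stochastic dual subgradient algorithm

As in [1], the multipliers are confined to $\Lambda=[0,\lambda_{\max}]^K$. Let $\Pi$ be the projection onto $\Lambda$, let $R$ be its diameter, and put $M=B+GR$. Let $\lambda^\star$ minimize $g$ on $\Lambda$, and put $\mathsf D=g(\lambda^\star)$. Weak duality gives $\mathsf D\ge\mathsf P$.

Fix $\lambda_0\in\Lambda$. A *run* with step size $\epsilon>0$ is any sequence satisfying

$$
(r_t,s_t)\in\arg\max_{(r,s)\in\mathcal A(\varphi_t)}\ r+\langle\lambda_t,s\rangle,\qquad
\lambda_{t+1}=\Pi(\lambda_t-\epsilon s_t). \tag{2}
$$

The step size and the maximizers may depend on the entire state sequence. In every run, $s_t\in\partial g_t(\lambda_t)$.

### C. Known results

If $\epsilon$ is fixed and ties are broken by a measurable rule that does not look ahead, then almost surely [1]–[3]

$$
\limsup_{T\to\infty}\frac1T\sum_t g(\lambda_t)\le\mathsf D+\frac{\epsilon G^2}2,\qquad
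\liminf_{T\to\infty}\frac1T\sum_t r_t\ge\mathsf P-\frac{\epsilon G^2}2. \tag{3}
$$

The rates in [1] further assume that the error $f_t-f$ is continuously differentiable with bounded derivative. With $n=\epsilon T$ and any $\zeta>0$, their stochastic term is almost surely $o(n^{\zeta-1/2})$ for fixed $\epsilon$, and $o(\epsilon^{1/2-\zeta})$ for fixed $n$.

Given such a rule, call $\epsilon$ *exceptional* for a realization if (3) fails. By Fubini's theorem, the exceptional step sizes almost surely have Lebesgue measure zero.

## IV. Convergence Rate Results

Fix $T\ge1$ and $\delta\in(0,1)$, and set $L=\log(4T^2/\delta)$. A sequence is *predictable* if its $t$-th term is a measurable function of $\varphi_0,\ldots,\varphi_{t-1}$.

### A. Convergence rate for the dual objective

**Theorem 1.** *Under (A1)–(A2), there is an event of probability at least $1-\delta$ on which every run, with every step size $\epsilon>0$, satisfies*

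$$
\frac1T\sum_t g(\lambda_t)\le\mathsf D+\frac{R^2}{\epsilon T}+c\sqrt K\,\epsilon G^2+GR\left(3\sqrt{\frac LT}+\frac{384L^3}T\right). \tag{4}
$$

*Here $c$ is an absolute constant, and $c=12000$ suffices.*

Take $\delta=T^{-2}$ and apply the Borel–Cantelli lemma. Almost surely, (4) then holds for all runs and all large $T$, with a last term of order $\sqrt{\log T/T}$. In particular, every run has a long-run dual gap of at most $c\sqrt K\epsilon G^2$. No attempt has been made to optimize $c$.

The proof needs an intermediate lemma. Let $\eta=R/(mG)$ for an integer $1\le m\le T$. Call a run *$\eta$-close* if $0\le\eta-\epsilon\le\eta^2G/R$. For such a run, any $y\in\Lambda$ and any $v\in\mathbb R^K$, nonexpansiveness of $\Pi$ gives

$$
\|\lambda_{t+1}-\Pi(y-\eta v)\|^2\le\|\lambda_t-y\|^2-2\eta\langle s_t-v,\lambda_t-y\rangle+\eta^2\big(2G^2+(G+\|v\|)^2\big). \tag{5}
$$

Here $2\eta^2G^2$ bounds the term $2(\eta-\epsilon)\langle s_t,\lambda_t-y\rangle$.

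For a predictable sequence $w_t\in\Lambda$, define

$$
H_t(\varphi,\lambda)=g_\varphi(\lambda)-g_\varphi(w_t)-\langle f_\varphi(w_t),\lambda-w_t\rangle .
$$

This function is nonnegative and $2G$-Lipschitz in $\lambda$. Put $h_t(\lambda)=H_t(\varphi_t,\lambda)$, and denote the average of $H_t$ over $\varphi$ by

$$
\bar h_t(\lambda)=g(\lambda)-g(w_t)-\langle f(w_t),\lambda-w_t\rangle .
$$

**Lemma 1.** *With probability at least $1-(T-1)e^{-L}$, every $\eta$-close run satisfies*

$$
\sum_t\big(\bar h_t(\lambda_t)-2h_t(\lambda_t)\big)\le5784\sqrt K\,\eta G^2T+384\,GRL^3 .
$$

The lemma is proved in Appendix A.

*Proof of Theorem 1.* Since $g\le\mathsf D+GR$ on $\Lambda$, the claim is trivial if $\epsilon>R/G$ or $\epsilon\le R/(TG)$. Otherwise $R/((m+1)G)<\epsilon\le R/(mG)=\eta$ for some $m<T$. The run is then $\eta$-close, and $\epsilon\le\eta\le2\epsilon$.

For each $m$, define a predictable sequence that retains the noise but halves the mean drift:

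$$
w_0=\lambda_0,\qquad v_t=f_t(w_t)-\tfrac12f(w_t),\qquad w_{t+1}=\Pi(w_t-\eta v_t).
$$

Note that $\|v_t\|\le\frac32G$. Because $\langle s_t,\lambda_t-w_t\rangle\ge g_t(\lambda_t)-g_t(w_t)$,

$$
2\langle s_t-v_t,\lambda_t-w_t\rangle\ge2h_t(\lambda_t)+g(\lambda_t)-g(w_t)-\bar h_t(\lambda_t).
$$

Summing (5) with $(y,v)=(w_t,v_t)$ therefore yields

$$
\sum_t\big(g(\lambda_t)-g(w_t)\big)\le\tfrac{33}4\eta G^2T+\sum_t\big(\bar h_t(\lambda_t)-2h_t(\lambda_t)\big). \tag{6}
$$

Next, expand $\|w_{t+1}-\lambda^\star\|^2$ and use $2v_t=f(w_t)+2(f_t-f)(w_t)$. Convexity of $g$ gives

$$
\sum_t\big(g(w_t)-\mathsf D\big)\le\frac{R^2}\eta+\tfrac94\eta G^2T-2\sum_t\langle(f_t-f)(w_t),w_t-\lambda^\star\rangle. \tag{7}
$$

The last term is a martingale whose increments have conditional range at most $4GR$. By the Azuma–Hoeffding inequality, it exceeds $3GR\sqrt{TL}$ with probability at most $e^{-L}$.

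Add (6) and (7), apply Lemma 1, and take a union bound over $m$. The failure probability is at most $T^2e^{-L}\le\delta$. Since $2(\frac{21}2+5784)<12000$, this proves (4). ∎

### B. Convergence rate for the primal objective

The allocated resources obey a stronger bound, whose limit does not depend on $K$.

**Theorem 2.** *Under (A1)–(A2), there is an event of probability at least $1-\delta$ on which every run, with every step size $\epsilon>0$, satisfies for all $u\in\Lambda$*

$$
\frac1T\sum_t\big(r_t+\langle u,s_t\rangle\big)\ge\mathsf D-\frac{\|\lambda_0-u\|^2}{2\epsilon T}-\frac32\epsilon G^2-2M\sqrt{\frac LT}. \tag{8}
$$

*Consequently, on one event of probability one, every run with every $\epsilon>0$ satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_t r_t\ge\mathsf P-\frac32\epsilon G^2. \tag{9}
$$

When $r_t=f_0(x_t)$ with $f_0$ concave, (9) also applies to $f_0$ at the averaged allocation. The stochastic term in (8) is almost surely $O(\sqrt{\log T/T})$, uniformly in $\epsilon$. Thus one estimate covers both limits of [1] and every joint limit with $T\to\infty$.

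The parameter $u$ controls feasibility. Suppose that $u=\lambda^\star+b\,\mathbf e_k\in\Lambda$ for some $b>0$. Since $r_t+\langle\lambda^\star,s_t\rangle\le g_t(\lambda^\star)$, the strong law and (8) bound the long-run violation of constraint $k$ by $3\epsilon G^2/(2b)$ for all runs.

The proof rests on a deterministic comparison with an implicit iteration whose step size is at least twice as large.

**Lemma 2.** *Let $\eta\ge2\epsilon$ and $w_0=\lambda_0$, and define*

$$
y_t=\arg\min_{y\in\mathbb R^K}\Big\{g_t(y)+\frac{\|y-w_t\|^2}{2\eta}\Big\},\qquad w_{t+1}=\Pi(y_t). \tag{10}
$$

*For every state sequence and every run with step size $\epsilon$,*

$$
\sum_t g_t(\lambda_t)\ge\sum_t g_t(w_t)-\tfrac12\eta G^2T .
$$

*Proof.* Put $\beta=\eta-\epsilon\ge\epsilon$ and $d_t=\|y_t-w_t\|$. The subgradient inequality and the strong convexity of the objective in (10) give, respectively,

$$
\begin{aligned}
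\|\lambda_{t+1}-w_{t+1}\|^2&\le\|\lambda_t-y_t\|^2-2\epsilon\big(g_t(\lambda_t)-g_t(y_t)\big)+\epsilon^2G^2,\\
\|\lambda_t-y_t\|^2&\le\|\lambda_t-w_t\|^2+2\eta\big(g_t(\lambda_t)-g_t(y_t)\big)-d_t^2 .
\end{aligned}
$$

Add these, and use $g_t(y_t)\ge g_t(w_t)-Gd_t$ and $2\beta Gd_t-d_t^2\le\beta^2G^2$. The result is

$$
\|\lambda_{t+1}-w_{t+1}\|^2\le\|\lambda_t-w_t\|^2+2\beta\big(g_t(\lambda_t)-g_t(w_t)\big)+(\beta^2+\epsilon^2)G^2 .
$$

Sum over $t$, divide by $2\beta$, and use $\beta^2+\epsilon^2\le\beta\eta$. ∎

*Proof of Theorem 2.* The left side of (8) is at least $-M$, and $\mathsf D\le M$. It therefore suffices to treat $\epsilon G^2<3M/2$.

Run (10) with each step size $\eta_k=kM/(G^2\sqrt T)$, $1\le k\le\lceil3\sqrt T\rceil$. Each resulting sequence $w_t$ is predictable, with $|g_t(w_t)|\le M$ and $g(w_t)\ge\mathsf D$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ all of them satisfy

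$$
\frac1T\sum_t g_t(w_t)\ge\mathsf D-M\sqrt{2L/T}.
$$

Given a run, choose $k$ with $2\epsilon\le\eta_k\le2\epsilon+M/(G^2\sqrt T)$. Since $L>1$, Lemma 2 gives

$$
\frac1T\sum_t g_t(\lambda_t)\ge\mathsf D-\epsilon G^2-2M\sqrt{L/T}. \tag{11}
$$

Expanding $\|\lambda_{t+1}-u\|^2$ gives the usual bound

$$
\frac1T\sum_t\langle s_t,\lambda_t-u\rangle\le\frac{\|\lambda_0-u\|^2}{2\epsilon T}+\frac{\epsilon G^2}2 .
$$

Subtracting this from (11) proves (8), because $g_t(\lambda_t)=r_t+\langle\lambda_t,s_t\rangle$. For (9), take $u=0$ and $\delta=T^{-2}$, and apply the Borel–Cantelli lemma. ∎

## V. Exceptional Step Sizes

Call an instance of (1) satisfying (A1)–(A2) *regular* if the following hold:

- The state distribution is non-atomic, and some policy is strictly feasible.
- The set $\Lambda$ contains all minimizers of $g$ on $\mathbb R^K_+$.
- The functions $g_\varphi$ are $C^\infty$, with uniformly bounded Hessians on $\Lambda$.

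Such an instance meets the regularity assumptions of [1], including differentiability of the error. It also has no ties, since (2) forces $s_t=\nabla g_t(\lambda_t)$. Each step size thus determines exactly one run.

**Theorem 3.** *Fix $\lambda_{\max}>0$ and $\zeta\in(0,1)$, and let $\lambda_0=0$. In each case below, for every sufficiently small $\epsilon_0>0$, there is a regular instance with the following property. Almost surely, uncountably many $\epsilon\in[(1-\zeta)\epsilon_0,(1+\zeta)\epsilon_0]$ satisfy the stated inequality.*

*(a) For any given $K\ge129$,*
$$\liminf_{T\to\infty}\frac1T\sum_t g(\lambda_t)\ge\mathsf D+\frac{\sqrt K}{300}\,\epsilon G^2 .$$

*(b) For any given $K$ that is sufficiently large in terms of $\zeta$,*
$$\limsup_{T\to\infty}\frac1T\sum_t r_t\le\mathsf P-\Big(\frac32-\zeta\Big)\epsilon G^2 .$$

*(c) For $K=2$, the inequality in (b) holds with $3/4$ in place of $3/2$.*

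Parts (a) and (b) show that the order $\sqrt K$ in Theorem 1 and the constant $3/2$ in Theorem 2 are optimal. Part (c) shows that two constraints already allow exceptional step sizes. None of this contradicts [1], whose long-run statements fix $\epsilon$ first.

The proof uses a reduction to tie-breaking. A *finite model* has finitely many states, actions $a\in\{1,\ldots,m\}$, rewards $\rho(\varphi,a)$, and slacks $\sigma(\varphi,a)\in\mathbb R^d$ of norm at most $G_0$. It is required to have a strictly feasible randomized policy. Let $\mathsf P_0$ be its optimal value over randomized policies. Its scores and dual function are

$$
S_a(\varphi,q)=\rho(\varphi,a)+\langle q,\sigma(\varphi,a)\rangle,\qquad g^0(q)=\mathbb E\big[\max_aS_a(\varphi,q)\big].
$$

Fix a finite set $Q\subset\mathbb R^d_+$ containing $0$. A *greedy path* for a state sequence satisfies

$$
q_0=0,\qquad a_t\in\arg\max_aS_a(\varphi_t,q_t),\qquad q_{t+1}=[q_t-\sigma(\varphi_t,a_t)]_+\in Q .
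$$

In slots 0 and 1 it must take the maximizer of largest index. Later ties may be resolved arbitrarily.

**Lemma 3.** *Fix a finite model, $Q$, $\lambda_{\max}$, and $\zeta\in(0,1)$. For every sufficiently small $\epsilon_0$, there is a regular instance with $K=d+1$, $G=G_0+\zeta$,*

$$
\mathsf P\ge\epsilon_0(\mathsf P_0-\zeta),\qquad \mathsf D\le\epsilon_0(g^0(0)+\zeta).
$$

*Its states are those of the model, with an independent uniform variable appended. For every state sequence and every greedy path, there are uncountably many $\epsilon$ with $|\epsilon/\epsilon_0-1|\le\zeta$ whose run from $0$ satisfies, for all $t$,*

$$
|r_t-\epsilon_0\rho(\varphi_t,a_t)|\le\zeta\epsilon_0,\qquad|g(\lambda_t)-\epsilon_0g^0(q_t)|\le\zeta\epsilon_0 .
$$

The lemma is proved in Appendix B.

*Proof of Theorem 3.* The tolerance in Lemma 3 can be made arbitrarily small. It therefore suffices to construct finite models with $d=K-1$ whose greedy paths almost surely have the required gaps, in units of $G_0^2$.

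**Part (a).** Put $k=2\lfloor d/128\rfloor$, so that $64k\le d$ and $k\ge K/128$. A word in $\{1,\ldots,64\}^k$ agrees in more than $k/2$ positions with at most $2^k64^{k/2}=16^k$ words. Greedy selection therefore gives $4^k$ words that pairwise agree in at most $k/2$ positions. View them as a family $\mathcal C$ of $k$-element subsets of $\{1,\ldots,d\}$, with pairwise intersections of size at most $k/2$.

The state consists of independent fair bits $(\xi_E)_{E\in\mathcal C}$. The actions $(\rho,\sigma)$ are

$$
(0,-\mathbf e_j),\qquad(-1,\mathbf e_j),\qquad\Big(-\sqrt k\,(1-\xi_E/2),\ \mathbf 1_E/\sqrt k\Big),
$$

for $1\le j\le d$ and $E\in\mathcal C$. Thus $G_0=1$, and a uniformly random action of the second kind is strictly feasible.

Take $Q=\{0,1\}^d$. At $q\in Q$, one of the two actions for coordinate $j$ flips that coordinate and has score $0$. The other has score $-1$. Action $E$ has score

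$$
\big(\langle q,\mathbf 1_E\rangle-k+k\xi_E/2\big)/\sqrt k. \tag{12}
$$

Any flip is greedy whenever all scores (12) are nonpositive. Give the two actions for coordinate 1 the largest indices, so that $q_2=0$.

From slot 2 on, divide time into frames of $2k$ slots. Call a frame good if some $E$ has $\xi_E=0$ throughout it. Frames are good independently, each with probability $1-(1-4^{-k})^{4^k}\ge1-1/e$.

In a good frame, flip the coordinates of such an $E$ up one at a time, and then down. All scores (12) stay nonpositive, by the choice of $E$ and the intersection bound. In any other frame, flip coordinate 1 repeatedly, which is greedy because $k\ge2$.

On $Q$, $g^0\ge0=g^0(0)$. Since $\xi_E=1$ with probability $1/2$, every $q\in Q$ with $q\le\mathbf 1_E$ satisfies

$$
g^0(q)\ge\frac{[\|q\|_1-k/2]_+}{2\sqrt k}.
$$

The numerators sum to $k^2/4$ over a good frame. By the strong law, the long-run average of $g^0(q_t)$ is at least $(1-1/e)\sqrt k/16>\sqrt K/290$.

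**Part (b).** Put $N=\lceil d^{2/3}\rceil$, $p=d^{-1/6}$ and $\theta=1-1/N$, with $d$ so large that $54N<d$. One job arrives per slot and must join one of $d$ queues. The state $i$ is $0$ with probability $p$. Otherwise it is uniform on $\{1,\ldots,d\}$ and names the job's preferred queue.

An action consists of a queue $j$ and a service decision $b\in\{0,1\}$, with

$$
\rho=\theta\,1\{j=i\}-3b,\qquad\sigma=-\mathbf e_j+\frac bN\mathbf 1 .
$$

One may take $G_0^2=1+d/N^2$, which tends to $1$ as $d\to\infty$. Consider the policy that honors each preference, routes uniformly when $i=0$, and serves with probability $2N/d$. Its mean slack is $\mathbf 1/d>0$, so $\mathsf P_0\ge(1-p)\theta-6N/d$, which also tends to $1$.

The score is

$$
\big(\theta\,1\{j=i\}-q_j\big)+b\big(\|q\|_1/N-3\big).
$$

Set $b_t=1$ exactly when $\|q_t\|_1\ge3N$. Three facts hold for any greedy choices of $j_t$.

*The path stays in a finite set.* By induction, the entries of $q_t$ are multiples of $1/N$, they are at most 3, and $\|q_t\|_1\le3N+1$. Indeed, the shortest queue has length at most 1, so the selected queue has length at most $1+\theta<2$. If $b_t=0$, the new total is below $3N+1$. If $b_t=1$, at least $N$ queues are nonempty, so the total does not increase. These conditions define $Q$.

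*At most $54N$ queues are nonempty.* Suppose that $6N+3$ consecutive slots included at most $N/2$ services. A queue receiving $\ell\ge1$ jobs in those slots would end with length at least $\ell-\frac12\ge\ell/2$. The total would exceed $3N+1$, which is impossible. Hence any $36N+18\le54N$ consecutive slots include more than $3N$ services. These empty every queue that received no job in those slots.

*The average service cost is at least about $1/2$.* The update gives

$$
\|q_{t+1}\|^2\ge\|q_t+\mathbf e_{j_t}\|^2-\frac{2b_t}N\big(\|q_t\|_1+1\big)\ge\|q_t\|^2+1-b_t(6+4/N).
$$

Since $q_t$ is bounded, $\liminf\frac1T\sum_tb_t\ge1/(6+4/N)$.

Now specify $j_t$ for $t\ge2$. Let $X_t=1$ if $i_t\ne0$ and queue $i_t$ is shorter than $\theta$. In that case $j_t=i_t$ is forced. Otherwise let $X_t=0$. Then every empty queue is a greedy choice and earns no routing reward. Choose $j_t=i_{t+1}$ if $i_{t+1}$ names an empty queue, and the first empty queue if not.

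Both $q_t$ and $X_t$ are functions of $i_0,\ldots,i_t$. If $X_t=1$, then $X_{t+1}=0$ whenever $i_{t+1}=0$. If $X_t=0$ and queue $i_{t+1}$ is empty, that queue receives the current job and has length at least $\theta$ in the next slot. Therefore

$$
\mathbb E[X_{t+1}\mid i_0,\ldots,i_t]\le(1-p)X_t+54N/d .
$$

The strong law for bounded martingale differences gives $\limsup\frac1T\sum_tX_t\le54N/(pd)$. Hence, almost surely,

$$
\limsup_{T\to\infty}\frac1T\sum_t\rho(\varphi_t,a_t)\le\frac{54N}{pd}-\frac3{6+4/N}.
$$

The right side tends to $-1/2$, so the gap is at least $(3/2-o(1))G_0^2$ as $d\to\infty$.

**Part (c).** Use the model of Sec. II-A, with $Q=\{0,1\}$ and $G_0=1$. Always buying is strictly feasible. Give the idle action the largest index, and apply the look-ahead rule from slot 2 on. The gap is $3/4$. ∎

## VI. Application to D2D Communications

In the slow fading model of [1], the state lists the available caches, their costs $c^i\in[c_{\min},c_{\max}]$ with $c_{\min}>0$, and their channel gains $\gamma^i\le\gamma_{\max}$. The user selects a target rate $x\in[r_{\min},r_{\max}]\subset\mathbb R_+$, one cache $i$, and a power $p$ with $c^ip\in[C_{\min},C_{\max}]$. For a continuous utility $U$, bandwidth $W$ and noise level $\alpha$,

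$$
r=U(x)-c^ip,\qquad s=W\log_2(1+p\gamma^i/\alpha)-x .
$$

Differentiability of the error is verified in [1] after dropping the 1 inside the logarithm, which requires high SNR. That approximation is not needed here.

**Corollary 1.** *With the exact rate function, Theorems 1 and 2 hold with $K=1$ and*

$$
G=\max\Big\{W\log_2\Big(1+\frac{C_{\max}\gamma_{\max}}{\alpha c_{\min}}\Big),\ r_{\max}\Big\}.
$$

*In particular, they hold for a step size chosen after inspecting the channel trace.*

*Proof.* Each action set is a finite union of continuous images of rectangles. The rewards are bounded and $|s|\le G$, which gives (A1). For each set of available caches, $g_\varphi(\lambda)$ is continuous in the costs and gains, which gives (A2). ∎

## VII. Conclusions

The classical almost sure guarantee for SDSD does not hold for all step sizes on one event, even for smooth problems. Requiring it to do so multiplies the worst-case primal gap by exactly three, and the time-averaged dual gap by a factor of order $\sqrt K$. Allowing arbitrary foresight in breaking ties changes neither conclusion.

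The lower bounds are worst-case statements. Their instances depend on the nominal step size $\epsilon_0$, and the constant $3/2$ is approached as $K\to\infty$. The optimal constant for each fixed $K$ remains open, as does the existence of one instance whose exceptional step sizes accumulate at zero.

## Appendix A: Proof of Lemma 1

Put $R_j=2^j\eta G\sqrt K$, and let $J\ge0$ be the least integer with $R_J\ge R$. Since $\eta G\ge R/T$, it follows that $J\le\lceil\log_2T\rceil\le\min\{T-1,L\}$.

**Covering the runs.** For $j<J$, fix an $R_j$-net $\mathcal N_j$ of the ball of radius $3R_j$ about the origin, with $|\mathcal N_j|\le7^K$. A *level-$j$ guide* starts at $y_0=\lambda_0$ and follows $y_{t+1}=\Pi(y_t-\eta f_t(y_t))$, with one modification. At each positive multiple $t$ of $4^jK$, the point $y_t$ is replaced by $\Pi(y_t+\xi_t)$, where $\xi_t\in\mathcal N_j$ is prescribed in advance.

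Every guide is predictable. Up to time $T-1$, there are at most $7^{T/4^j}\le\exp(2T/4^j)$ guides of level $j$.

By (5) and monotonicity of $\partial g_t$, the squared distance between a guide and an $\eta$-close run grows by at most $6\eta^2G^2$ per unmodified step. Over $4^jK$ steps, a distance of at most $R_j$ thus grows to at most $\sqrt7R_j$. A suitable $\xi_t$ restores it to at most $R_j$. Every $\eta$-close run therefore has, at each level, a guide $y^j$ with

$$
\|y^j_t-\lambda_t\|\le3R_j\qquad(t<T). \tag{13}
$$

**Brackets.** To any level-$j$ guide associate $\ell^j_t(\varphi)=[H_t(\varphi,y^j_t)-6GR_j]_+$, and set $\ell^J_t=0$. For guides satisfying (13), the Lipschitz bound gives, for every $\varphi$,

$$
0\le\ell^j_t(\varphi)\le H_t(\varphi,\lambda_t)\le\ell^j_t(\varphi)+12GR_j. \tag{14}
$$

This also holds for $j=J$, because $H_t(\varphi,\lambda_t)\le2GR$.

Put $c_j=24GR_j$. For any pair of guides at levels $j$ and $j+1$, let $\Delta^j_t$ be $\ell^j_t-\ell^{j+1}_t$ clipped to $[-c_j,c_j]$. Level $J$ counts as having one guide. For guides satisfying (13), inequality (14) shows that the clipping is inactive and that $|\Delta^j_t(\varphi)|\le H_t(\varphi,\lambda_t)$.

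**Concentration.** Let a bar denote integration over the argument $\varphi$, with everything else held fixed. Put $\alpha_j=1/(4(j+1)^2)$, so that $\sum_j\alpha_j<1/2$. For a fixed pair of guides, define

$$
V_j=\sum_t\Big(\overline{\Delta^j_t}-\Delta^j_t(\varphi_t)-\alpha_j\overline{|\Delta^j_t|}\Big).
$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$
\mathbb E\big[e^{-\alpha_j\Delta^j_t(\varphi_t)/c_j}\,\big|\,\varphi_0,\ldots,\varphi_{t-1}\big]\le\exp\Big(-\frac{\alpha_j}{c_j}\Big(\overline{\Delta^j_t}-\alpha_j\overline{|\Delta^j_t|}\Big)\Big).
$$

Hence $\mathbb E[e^{\alpha_jV_j/c_j}]\le1$. There are at most $\exp(\frac52T4^{-j})$ pairs at level $j$. By Markov's inequality, with probability at least $1-Je^{-L}$, all pairs at all levels satisfy

$$
V_j\le\frac{c_j}{\alpha_j}\Big(\frac52T4^{-j}+L\Big).
$$

Since $\sum_j(j+1)^22^{-j}=12$ and $\sum_{j<J}R_j\le2R$, on this event

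$$
\sum_{j<J}V_j\le2880\sqrt K\,\eta G^2T+192\,GRJ^2L. \tag{15}
$$

**Summation.** Take any $\eta$-close run, with guides satisfying (13). Then $\ell^0_t=\sum_{j<J}\Delta^j_t$ and $\overline{|\Delta^j_t|}\le\bar h_t(\lambda_t)$. Using (14) at level 0,

$$
\sum_t\big(\bar h_t(\lambda_t)-h_t(\lambda_t)\big)\le12\sqrt K\,\eta G^2T+\sum_{j<J}V_j+\frac12\sum_t\bar h_t(\lambda_t).
$$

Insert (15), use $J\le L$, and rearrange. ∎

## Appendix B: Proof of Lemma 3

**A scalar map that reads the step size.** List the ordered pairs of actions as $(a'_k,a''_k)$, $1\le k\le2m^2$, with each pair appearing twice. Put $Z=20m^2+5$. For a width $\omega\in(0,1/Z]$ to be fixed later, choose a smooth $F:[0,Z]\to[0,Z]$ with $F'\le3/4$ and

$$
\begin{gathered}
F(1)=Z-1,\qquad F(2)=F(3)=F(4-\omega)=4,\qquad F(4+\omega)=0,\\
F(10k)=3,\qquad F(10k+1)=0\qquad(1\le k\le2m^2).
\end{gathered}
$$

Such an $F$ exists because every chord between consecutive prescribed points has slope below $3/4$. Its restriction to $[0,3]$ can be chosen independently of $\omega$. Define the pairwise disjoint compact sets

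$$
I'_k=\{z\in[1,2]:10k-1\le F(z)\le10k+2\},\qquad I''_k=[10k,10k+1].
$$

For $|\tau-1|\le\omega$, let $F_\tau(z)=z-\tau(z-F(z))$. Then $|F_\tau-F|\le1$ on $[0,Z]$. Consider the orbit $z_0=3$, $z_{t+1}=F_\tau(z_t)$.

*Claim.* For every index sequence $k_1,k_2,\ldots$, some such $\tau$ gives

$$
z_0,z_1\in[3,5],\qquad z_{2i}\in I'_{k_i},\qquad z_{2i+1}\in I''_{k_i}\qquad(i\ge1). \tag{16}
$$

To prove this, recall that a continuous function on a closed interval, whose range covers a closed interval $I$, maps some closed subinterval exactly onto $I$. Since $z_1=3+\tau$, the function $z_2(\tau)$ is at least 3 at $\tau=1-\omega$ and at most 1 at $\tau=1+\omega$. It therefore maps some closed parameter interval onto $[1,2]$.

Suppose that $z_{2i}$ maps a closed parameter interval onto $[1,2]$. On that interval $z_{2i+1}$ takes a value at least $Z-2$ and a value at most 5, so it maps a closed subinterval onto $I''_{k_i}$. On the subinterval $z_{2i}\in I'_{k_i}$, and $z_{2i+2}$ takes a value at least 2 and a value at most 1. A further subinterval is thus mapped onto $[1,2]$.

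Any $\tau$ in all these nested intervals satisfies (16), which proves the claim. Distinct index sequences give distinct values of $\tau$.

**The dual functions.** Define $\psi(0)=0$ and $\psi'(z)=z-F(z)$ on $[0,Z]$, so that $\psi''\ge1/4$ there. Extend $\psi$ to a smooth convex function on $\mathbb R$ that is affine near $\pm\infty$ and has $|\psi'|\le2Z$.

For each action $a$, choose a smooth $\chi_a:\mathbb R\to[0,m]$ with compact support in $(0,Z)$, such that:

- $\chi_a=a$ near $[3,5]$;
- $\chi_a=1\{a=a'_k\}$ near $I'_k$;
- $\chi_a=1\{a=a''_k\}$ near $I''_k$.

Fix $\beta\in(0,1]$ with $\beta|\chi_a''|\le1/4$ for all $a$. Then each $\psi_a=\psi+\beta\chi_a$ is convex, with $|\psi_a'|\le2Z$. Neither $\chi_a$ nor $\beta$ depends on $\omega$.

Let $\gamma>0$ be a lower bound on the nonzero values of $|S_a(\varphi,q)-S_{a'}(\varphi,q)|$ for $q\in Q$. Let $\Gamma\ge1$ bound $|\langle q,\sigma(\varphi,a)\rangle|$ on $Q$. Choose a small $\kappa>0$, and then $\omega$ and $\nu$, such that

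$$
\kappa^2\beta(m+1)\le\gamma,\qquad\omega\le\min\Big\{\frac1Z,\ \zeta,\ \frac{\kappa^2\beta}{4\Gamma}\Big\},\qquad\nu=\frac{\kappa^2\beta}8 .
$$

Define $\operatorname{smax}_a x_a=\mathbb E[\max_a(x_a+\nu U_a)]$, where the $U_a$ are i.i.d. with a smooth even density supported in $[-1,1]$. This function is smooth and convex, and its gradient is a probability vector. It lies between the maximum and the maximum plus $\nu$. It equals $x_a$ whenever $x_a$ exceeds all other entries by at least $2\nu$.

For $\lambda=(x,y)\in\mathbb R^d\times\mathbb R$, set

$$
g_\varphi(x,y)=\epsilon_0\operatorname{smax}_a\Big[S_a\Big(\varphi,\frac x{\epsilon_0}\Big)+\kappa^2\psi_a\Big(\frac y{\kappa\epsilon_0}\Big)\Big]. \tag{17}
$$

These finitely many functions are smooth and convex. Their gradients have norm at most $G_0+2\kappa Z$, which is at most $G_0+\zeta$ for small $\kappa$. Below, the constants in $O(\kappa^2)$ depend only on the finite model.

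**The allocation problem.** Let $\mathcal A(\varphi)$ consist of all $(r,s)$ with $r\ge-\epsilon_0B'$ and $r+\langle\cdot,s\rangle\le g_\varphi$ on $\mathbb R^K$. This set is compact.

The tangent plane to $g_\varphi$ at $\lambda$ has intercept at least $2g_\varphi(\lambda)-g_\varphi(2\lambda)$. That quantity is bounded, because $g_\varphi$ differs from a positively homogeneous function by a bounded amount. For large $B'$, the set $\mathcal A(\varphi)$ therefore contains all tangent planes, and its dual function is (17).

Since $\psi_a\ge\psi$ and $\psi'(10)=7$, for large $B'$ the set also contains the actions

$$
r=\epsilon_0\big[\rho(\varphi,a)+\kappa^2(\psi(10)-70)\big],\qquad s=(\sigma(\varphi,a),\,7\kappa).
$$

The appended uniform variable implements randomized policies and makes the state non-atomic. Hence strict feasibility is inherited, and $\mathsf P\ge\epsilon_0(\mathsf P_0-O(\kappa^2))$. Also $\mathsf D\le g(0)\le\epsilon_0(g^0(0)+\nu)$.

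By strict feasibility, the minimizers of $g$ on $\mathbb R^K_+$ form a nonempty compact set. This set scales with $\epsilon_0$, so it lies in $\Lambda$ for small $\epsilon_0$. The instance is thus regular.

**The run.** Given a greedy path, choose $k_i$ with $(a'_{k_i},a''_{k_i})=(a_{2i},a_{2i+1})$. There are two choices for each $i$, so the claim supplies uncountably many $\tau$. For $\epsilon=\tau\epsilon_0$, it remains to show that

$$
\lambda_t=(\tau\epsilon_0q_t,\ \kappa\epsilon_0z_t) \tag{18}
$$

for all $t$, when the run starts from $(0,3\kappa\epsilon_0)$. The starting point is moved to the origin in the last step.

Assume (18) in slot $t$. By (16), $\chi_{a_t}(z_t)\ge\chi_a(z_t)+1$ for every other maximizer $a$ of $S_a(\varphi_t,q_t)$. Every non-maximizer trails in score by at least $\gamma\ge\kappa^2\beta(m+1)$. At $x=\epsilon_0q_t$, entry $a_t$ in (17) therefore leads all others by at least $\kappa^2\beta$. At $x=\tau\epsilon_0q_t$, it still leads by at least $\kappa^2\beta-2\omega\Gamma\ge4\nu$.

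Near $\lambda_t$, the smooth maximum thus equals entry $a_t$. Since $\chi_{a_t}$ is locally constant,

$$
s_t=\big(\sigma(\varphi_t,a_t),\ \kappa\psi'(z_t)\big),\qquad r_t=\epsilon_0\big[\rho(\varphi_t,a_t)+\kappa^2\big(\psi_{a_t}(z_t)-z_t\psi'(z_t)\big)\big].
$$

For small $\epsilon_0$ the cap $\lambda_{\max}$ is never reached, so (2) gives (18) in slot $t+1$. It follows that

$$
r_t=\epsilon_0\big(\rho(\varphi_t,a_t)+O(\kappa^2)\big),\qquad g(\lambda_t)=\epsilon_0\big(g^0(q_t)+O(\kappa^2)\big).
$$

**Starting from the origin.** Make the following changes to the construction.

- Define $F$ on $[-1,Z]$, with the additional value $F(0)=4$, and define $\psi'=z-F(z)$ on that interval. The new chord from $(0,4)$ must have slope below $3/4$, so prescribe $F(1)=Z-1$ only after rescaling as follows.
- Translate the whole scalar construction to the right by $A=4Z$. That is, replace $F(z)$ by $A+F(z-A)$ on $[A+1,A+Z]$, and translate $I'_k$, $I''_k$ and $[3,5]$ accordingly. The value at the origin becomes $F(0)=A+4$.

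The chord from $(0,A+4)$ to $(A+1,A+Z-1)$ has slope below $1/4$. Hence $F$ extends smoothly to $[-1,A+Z]$ with $F'\le3/4$ and values in $[A,A+Z]$. Keep $\psi(0)=0$, take the $\chi_a$ supported in $(-1,A+Z)$, and require also $\chi_a=a$ near $0$.

The orbit of $z_0=0$ has $z_1=\tau(A+4)$. Restrict $\tau$ to $|\tau-1|\le\omega/(A+4)$. Then $z_1$ sweeps exactly $[A+4-\omega,A+4+\omega]$. From this point on, the proof of the claim applies to $z_t-A$, because translation preserves $z-F(z)$.

All remaining estimates hold with $|\psi'|\le10Z$ in place of $|\psi'|\le2Z$, and with $g(0)\le\epsilon_0(g^0(0)+O(\kappa^2))$. Equation (18) now starts at $\lambda_0=0$. Taking $\kappa$ small in terms of $\zeta$ completes the proof. ∎
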